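\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of Tempering and Swapping on Mean-Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhatnagar and Randall proved that swapping with entropy dampening distributions mixes in polynomial time for the mean-field Ising model, at every temperature and in every external field. We give a short, self-contained proof that uses no information about the modes of the model. It applies unchanged to the mean-field Potts model with any fixed number of spins.

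We also give short proofs of their two slow mixing theorems for the 3-state Potts model, with an explicit exponent.
\end{abstract}

\maketitle

\section{Introduction}

A Markov chain that makes local moves can take exponentially long to travel between the modes of its target distribution. \emph{Simulated tempering} \cite{MP,GT} and \emph{swapping}, or parallel tempering \cite{Gey}, try to avoid this by linking the target to an easy distribution through a sequence of intermediate ones. Mean-field spin systems are the standard test of whether this works.

Madras and Zheng \cite{MZ} showed that it works for the mean-field Ising model without a field. Bhatnagar and Randall \cite{BR04,BR} showed that it fails for the 3-state Potts model whatever temperatures are used, and that tempering can even be exponentially slower than the Metropolis chain. As a remedy they introduced \emph{entropy dampening} distributions. Their main positive theorem says that with these distributions swapping mixes polynomially for the Ising model in any field. They remark that their method does not appear to extend at once to swapping for the Potts model.

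Their proof records which of two modes is occupied at each level. It then analyzes the restricted and projected chains by repeated decomposition and canonical paths, drawing on \cite{MZ} for the mixing inside a mode. The general bounds of Woodard, Schmidler and Huber \cite{WSH1} and of Lee and Shen \cite{LS} are proved along similar lines. To apply them one needs a partition into modes, a gap for each mode at each level, and an estimate of the overlap between levels. Recently Rudzis \cite{Rud} obtained a polynomial relaxation time for swapping on the Potts model, also by modifying the entropy. His product bound loses a constant factor per level and is used with logarithmically many, geometrically spaced levels. The chain of \cite{BR} has polynomially many, equally spaced levels.

We condition instead on the \emph{multiset} of configurations held by the levels. The proof then has three steps.
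\begin{enumerate}
\item Given the multiset, the swap moves are a Metropolis version of the gladiator chain \cite{HW}, which relaxes in polynomial time whatever the weights are.
\item A function of the multiset is symmetric in the levels. Its variance can therefore be controlled by resampling level $0$ alone.
\item Level $0$ carries a P\'olya urn distribution, for which a one-step coupling suffices.
\end{enumerate}
We never locate a mode, estimate an overlap or construct a path of swaps. The level moves at levels $1,\dots,M$ are not used at all.

The bound in the first step is a case of the solution of Fill's gap conjecture by Greaves and Zhu \cite{GZ}. We prove that case in full, by their method. Our contribution is the reduction of swapping to it, through the first two steps.

We also reprove the two slow mixing theorems of \cite{BR}. We cut the state space along a level set of the energy, which reduces both theorems to the shape of one function of one variable. Swapping is handled by a test function, without Zheng's comparison with tempering \cite{Z}. Another direct treatment of slow swapping is in \cite{WSH2}.

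Sections \ref{sec:spin} and \ref{sec:chains} contain the definitions, and Section \ref{sec:results} states the three theorems. Polynomial mixing is proved in Sections \ref{sec:equal} and \ref{sec:flat}. The slow mixing theorems are proved in Sections \ref{sec:torpid} and \ref{sec:slower}, which do not depend on those two sections.

\section{Mean-Field Spin Systems and Markov Chains}\label{sec:spin}

Let $q\ge2$ and $\Omega=\{1,\dots,q\}^n$. The \emph{type} of $x\in\Omega$ is $\sigma=(\sigma_1,\dots,\sigma_q)$, where $\sigma_c$ counts the vertices of spin, or color, $c$. Write $\Omega_\sigma$ for the set of configurations of type $\sigma$. The number of types is
\[
N=\binom{n+q-1}{q-1}\le(n+1)^{q-1}.
\]
The \emph{mean-field Potts model} at inverse temperature $\beta\ge0$ with field $h\in\mathbb R^q$ is
\[
\pi_\beta(x)\propto e^{\beta H(x)},\qquad H(x)=\sum_c\binom{\sigma_c}{2}+\sum_c h_c\sigma_c .
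\]
The \emph{Ising model} is the case $q=2$.

\subsection{Markov Chains}
For a chain $P$ reversible with respect to $\pi$, put
\[
\cE(f)=\sum_{\{x,y\}}\pi(x)P(x,y)\bigl(f(x)-f(y)\bigr)^2,\qquad
\Gap(P)=\min_{f\text{ nonconstant}}\frac{\cE(f)}{\Var_\pi f},
\]
where the sum is over unordered pairs. Let $\tau(\varepsilon)$ be the time needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst starting state. Throughout, $0<\varepsilon\le1/4$; any fixed upper limit below $1/2$ would do. The chain \emph{mixes polynomially} if $\tau(\varepsilon)$ is at most a polynomial in $n$ and $\ln(1/\varepsilon)$.

The chains whose mixing times we estimate stay put with probability at least $1/(2q)$, so their eigenvalues are at least $-1+1/q$. The standard spectral bounds \cite[Chapter 12]{LP} then read
\begin{equation}\label{eq:mix}
\Bigl(\frac1{\Gap(P)}-1\Bigr)\ln\frac1{2\varepsilon}\ \le\ \tau(\varepsilon)\ \le\
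\Bigl\lceil\max\Bigl(q,\frac1{\Gap(P)}\Bigr)\ln\frac1{\varepsilon\min_x\pi(x)}\Bigr\rceil .
\end{equation}

\section{The Tempering and Swapping Chains}\label{sec:chains}

Let $\pi_0,\dots,\pi_M$ be positive distributions on $\Omega$, where $M\ge1$, and write $L=M+1$ for the number of levels. The Metropolis chain $P_i$ picks a vertex and a color uniformly, and accepts the resulting recoloring $x\to y$ with probability $\min(1,\pi_i(y)/\pi_i(x))$. In both chains below, any probability not assigned to a move is a holding probability.

\subsection{Simulated tempering}
The chain $P_{st}$ on $\Omega\times\{0,\dots,M\}$ is reversible with respect to $\pi_{st}(x,i)=\pi_i(x)/L$.
\begin{itemize}
\item A \textbf{level move} takes $(x,i)$ to $(y,i)$ with probability $\frac12P_i(x,y)$.
\item A \textbf{temperature move} takes $(x,i)$ to $(x,j)$, where $|i-j|=1$, with probability $\frac14\min(1,\pi_j(x)/\pi_i(x))$.
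\end{itemize}

\subsection{Swapping}
The chain $P_{sw}$ on $\Omega^L$ is reversible with respect to $\pi_{sw}(x)=\prod_i\pi_i(x_i)$. For $1\le r\le M$, let $x^r$ be $x$ with entries $r-1$ and $r$ exchanged.
\begin{itemize}
\item A \textbf{level move} replaces $x_i$ by $y$ with probability $\frac1{2L}P_i(x_i,y)$.
\item A \textbf{swap move} takes $x$ to $x^r$ with probability $\frac1{2M}\min(1,\pi_{sw}(x^r)/\pi_{sw}(x))$.
\end{itemize}

\subsection{Entropy dampening}
Let $\pi$ be a positive distribution that is constant on each $\Omega_\sigma$. Its \emph{entropy dampening distributions} \cite{BR} are
\[
\rho_i(x)\propto\pi(x)^{i/M}\,|\Omega_\sigma|^{(i-M)/M}\qquad(x\in\Omega_\sigma,\ 0\le i\le M).
\]
Thus $\rho_M=\pi$. The two chains with $\pi_i=\rho_i$ are called \emph{Flat-tempering} and \emph{Flat-swap}.

\section{Results for the Ising and Potts Models}\label{sec:results}

The theorems are numbered as in \cite{BR}. The first is proved there for Flat-swap on the Ising model and for Flat-tempering on the 3-state Potts model.

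\begin{maintheorem}\label{thm:flat}
Let $\pi$ be a positive distribution that is constant on each $\Omega_\sigma$. For every $M\ge1$, Flat-swap and Flat-tempering satisfy
\[
\Gap(P_{sw})^{-1}\le18NL^2\bigl(L^2+n(n+q)\bigr),\qquad
\Gap(P_{st})^{-1}\le2NL^2\,n(n+q).
\]
In particular, for fixed $q$ and $M=n^{O(1)}$, both chains mix polynomially for the mean-field Ising and Potts models at every inverse temperature and in every external field.
\end{maintheorem}

In the other two theorems $q=3$, $h=0$, and the levels are the Gibbs distributions $\pi_i=\pi_{\beta_i}$. Put
\[
\beta_c=\frac{4\ln2}{n},\qquad \Delta=\frac1{12}\ln\frac{3^{12}}{2^{19}}>0 .
\]

\begin{maintheorem}\label{thm:slow}
For any $0\le\beta_0\le\dots\le\beta_M=\beta_c$ with $M=n^{O(1)}$, tempering and swapping both have $\tau(\varepsilon)\ge e^{\Delta n-o(n)}\ln(1/\varepsilon)$. The $o(n)$ term does not depend on the values $\beta_i$.
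\end{maintheorem}

Call a vector \emph{sorted} if its coordinates are nonincreasing, and let $\Omega_{RGB}$ be the set of configurations of sorted type. To run a chain on $\Omega_{RGB}$, condition each distribution on this set and reject all moves that leave it.

\begin{maintheorem}\label{thm:slower}
Fix $\lambda>4\ln2$ and let $\beta=\lambda/n$. There are constants $0<c'<c$ such that the following holds on $\Omega_{RGB}$ for large $n$. The Metropolis chain at $\beta$ has $\tau(\varepsilon)\le e^{c'n}\ln(1/\varepsilon)$. Tempering with any $0=\beta_0\le\dots\le\beta_M=\beta$, where $M=n^{O(1)}$, has $\tau(\varepsilon)\ge e^{cn}\ln(1/\varepsilon)$.
\end{maintheorem}

\section{Swapping for Equally Spaced Temperatures}\label{sec:equal}

In this section $\Omega$ may be any finite set, and $P_i$ any chain reversible with respect to $\rho_i$.

\begin{theorem}\label{thm:general}
Let $\rho_0,\dots,\rho_M$ be positive distributions with $\rho_i\propto\rho_0s^i$ for some function $s:\Omega\to(0,\infty)$. If $\rho_i\le K\rho_0$ for all $i$, then the swapping chain for these distributions satisfies
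\[
\Gap(P_{sw})^{-1}\le18KL^2\bigl(L^2+\Gap(P_0)^{-1}\bigr).
\]
\end{theorem}

\subsection{Reordering a Fixed Multiset}
Take $L$ distinct items with strengths $s_a>0$, and give the ordering $\theta=(\theta_0,\dots,\theta_M)$ probability $\mu(\theta)\propto\prod_i s_{\theta_i}^{\,i}$. Let $E_r$ be the conditional expectation that averages over each pair $\{\theta,\theta^r\}$, and put $F_r=I-E_r$. These are orthogonal projections in $L^2(\mu)$.

The next lemma is due to Greaves and Zhu \cite{GZ}, who take the spectrum for three items from Fill \cite{Fill}. The last paragraph of the proof is their argument, written for the $F_r$ as in \cite{JM}. We derive the three-item inequality from a correlation bound.

\begin{lemma}\label{lem:order}
For every $f$, $\ \Var_\mu f\le L^2\sum_{r=1}^M\|F_rf\|^2$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:angle}
\langle F_rf,F_{r+1}f\rangle\ge-\tfrac12\|F_rf\|\,\|F_{r+1}f\| .
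\end{equation}
By conditioning on the entries outside positions $r-1,r,r+1$ and using Cauchy--Schwarz, we may assume that there are three items $a,b,c$ and that $r=1$. Let $X=\theta_0$ and $Z=\theta_2$, and consider the distribution $\nu\propto1/\mu\propto s_X/s_Z$.

Under $\nu$, start from $X=a$, draw $Z$ given $X$, and then redraw $X$ given $Z$. To arrive at $b$ we must draw $Z=c$, so this has probability
\[
m_b=\frac{s_b}{s_b+s_c}\cdot\frac{s_b}{s_a+s_b},
\]
which is symmetric in $a$ and $c$. Define $m_a$ and $m_c$ likewise. The probability of returning to $a$ is then $m_a+\kappa$, where
\[
\kappa=1-m_a-m_b-m_c=\frac{2s_as_bs_c}{(s_a+s_b)(s_b+s_c)(s_c+s_a)}\le\frac14
\]
by the AM--GM inequality. So every function $V$ of $X$ satisfies $\E_\nu[\E_\nu[V|Z]\,|X]=\kappa V+\text{const}$. Taking the covariance with $V$ gives $\Var_\nu\E_\nu[V|Z]=\kappa\Var_\nu V$. Hence, for every function $U$ of $Z$,
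\[
\Cov_\nu(U,V)\le\tfrac12\bigl(\E_\nu U^2\;\E_\nu V^2\bigr)^{1/2}.
\]

Let $\sgn\theta=\pm1$ be the parity of $\theta$, and take
\[
U=\sgn\cdot\,\mu\cdot F_1f,\qquad V=-\sgn\cdot\,\mu\cdot F_2f .
\]
Both $\sgn$ and $\mu F_rf$ change sign under $\theta\mapsto\theta^r$. Thus $U$ is a function of $Z$, and $V$ is a function of $X$. Their $\nu$-means are opposite, because
\[
\sum_\theta\frac{U+V}{\mu}=\sum_\theta\sgn\cdot\,(E_2f-E_1f)=0 .
\]
Therefore $\E_\nu[UV]\le\Cov_\nu(U,V)\le\frac12(\E_\nu U^2\,\E_\nu V^2)^{1/2}$. Since $\nu\propto1/\mu$, this is \eqref{eq:angle}.

If $|r-r'|\ge2$, then $F_r$ and $F_{r'}$ commute, so $\langle F_rf,F_{r'}f\rangle\ge0$. Put $D=\sum_rF_r$, $u_r=\|F_rf\|$ and $u_0=u_L=0$. By \eqref{eq:angle},
\[
\|Df\|^2\ge\sum_ru_r^2-\sum_ru_ru_{r+1}=\frac12\sum_{j=1}^L(u_j-u_{j-1})^2\ge\frac1{L^2}\sum_ru_r^2=\frac{\langle f,Df\rangle}{L^2},
\]
where the last inequality follows by summing $u_r^2\le r\sum_j(u_j-u_{j-1})^2$ over $r\le M$. Every nonzero eigenvalue of the positive semidefinite operator $D$ is thus at least $L^{-2}$. Its kernel consists of the constants, since adjacent swaps connect all orderings. The lemma follows.
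\end{proof}

\subsection{Functions of the Multiset}
Norms are now taken in $L^2(\pi_{sw})$. Let $R_i$ be the operator that averages coordinate $i$ with respect to $\rho_i$. The paths of \cite{BR} carry an entry to level $0$, change it there and carry it back. For a symmetric function the carrying costs nothing.

\begin{lemma}\label{lem:sym}
If $g:\Omega^L\to\mathbb R$ is symmetric in its $L$ arguments, then $\Var g\le4KL\,\|g-R_0g\|^2$.
\end{lemma}

\begin{proof}
The $R_i$ are commuting orthogonal projections whose product is the expectation. This gives the Efron--Stein inequality $\Var g\le\sum_i\|g-R_ig\|^2$. It remains to show that $\|g-R_ig\|^2\le4K\|g-R_0g\|^2$ for $i\ge1$.

Fix all coordinates except $x_0=a$ and $x_i=b$, and write $g(a,b)$. By symmetry,
\[
g(a,b)-g(a,c)=\bigl[g(a,b)-g(c,b)\bigr]-\bigl[g(a,c)-g(b,c)\bigr].
\]
The two brackets are exchanged by $b\leftrightarrow c$, so
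\begin{align*}
\frac12\sum_{a,b,c}\rho_0(a)\rho_i(b)\rho_i(c)\bigl(g(a,b)-g(a,c)\bigr)^2
&\le2\sum_{a,b,c}\rho_0(a)\rho_i(c)\rho_i(b)\bigl(g(a,b)-g(c,b)\bigr)^2\\
&\le2K\sum_{a,b,c}\rho_0(a)\rho_0(c)\rho_i(b)\bigl(g(a,b)-g(c,b)\bigr)^2 .
\end{align*}
Averaged over the fixed coordinates, the left side is $\|g-R_ig\|^2$ and the last line is $4K\|g-R_0g\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Given $f$, let $g$ be its conditional expectation given the multiset $\{x_0,\dots,x_M\}$. Fix this multiset and regard its entries as distinct items with strengths given by $s$. The product $\prod_i\rho_0(x_i)$ does not depend on their order, so the conditional law of $x$ is the image of $\mu$. Apply Lemma \ref{lem:order} and average over the multiset:
\[
\|f-g\|^2\le L^2\sum_{r=1}^M\sum_{\{x,x^r\}}\frac{\pi_{sw}(x)\,\pi_{sw}(x^r)}{\pi_{sw}(x)+\pi_{sw}(x^r)}\bigl(f(x)-f(x^r)\bigr)^2\le2L^3\cE(f).
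\]
The last step holds because the fraction is at most $\min(\pi_{sw}(x),\pi_{sw}(x^r))$. The level moves at level $0$ give
\[
\|f-R_0f\|^2\le2L\Gap(P_0)^{-1}\cE(f).
\]
Finally, $g$ is symmetric and $\|g-R_0g\|\le\|f-g\|+\|f-R_0f\|$. By Lemma \ref{lem:sym},
\[
\Var f=\|f-g\|^2+\Var g\le9KL\bigl(\|f-g\|^2+\|f-R_0f\|^2\bigr).
\]
Substituting the two previous bounds proves the theorem.
\end{proof}

\section{Polynomial Mixing with Entropy Dampening}\label{sec:flat}

We now prove Theorem \ref{thm:flat}. Put $w(\sigma)=\pi(\Omega_\sigma)/\max_{\sigma'}\pi(\Omega_{\sigma'})$. For $x\in\Omega_\sigma$,
\[
\rho_i(x)=\frac{w(\sigma)^{i/M}}{Z_i\,|\Omega_\sigma|},\qquad Z_i=\sum_{\sigma'}w(\sigma')^{i/M}\in[1,N].
\]
Hence $\rho_i\propto\rho_0s^i$ with $s=w^{1/M}$, and
\begin{equation}\label{eq:dom}
\rho_i\le N\rho_j\qquad\text{whenever }j\le i .
\end{equation}

\begin{lemma}\label{lem:urn}
$\Gap(P_0)^{-1}\le n(n+q)$.
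\end{lemma}

\begin{proof}
We have $\rho_0(x)\propto\prod_c\sigma_c!$. If $k_c$ of the vertices other than $v$ have color $c$, then $v$ has color $c$ with conditional probability $(k_c+1)/(n+q-1)$. So the heat-bath chain for $\rho_0$ picks $v$ uniformly, and then copies a uniform choice from among the $n-1$ other vertices and the $q$ colors.

Make the same choices in two copies of this chain. In expectation, one step multiplies their Hamming distance by
\[
1-\frac1n+\frac{n-1}{n(n+q-1)}=1-\frac{q}{n(n+q-1)} .
\]
The chain therefore contracts Lipschitz constants by this factor. Applying this to a nonconstant eigenfunction shows that its gap is at least $q/(n(n+q-1))$.

The chain $P_0$ recolors $v$ from $a$ to $c\ne a$ with probability $\frac1{nq}\min\bigl(1,\frac{k_c+1}{k_a+1}\bigr)$. This is at least $1/q$ times the heat-bath probability, so its gap is at least $1/q$ times as large.
\end{proof}

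\subsection{Flat-Swap}
Theorem \ref{thm:general} with $K=N$ and Lemma \ref{lem:urn} give the stated bound on $\Gap(P_{sw})$. By \eqref{eq:dom}, every $\rho_j$ is at least $\pi/N$. For $\pi=\pi_\beta$ this yields
\[
\ln\frac1{\min\pi_{sw}}\le L\bigl(\ln N+n\ln q+\beta n^2+2\beta n\|h\|_\infty\bigr),
\]
and polynomial mixing follows from \eqref{eq:mix}.

\subsection{Flat-Tempering}
Write $f_i=f(\cdot,i)$ and $m=\E_{\rho_0}f_0$, so that $f_i-m=(f_0-m)+\sum_{j=1}^i(f_j-f_{j-1})$. By Cauchy--Schwarz and \eqref{eq:dom},
\[
\E_{\rho_i}(f_i-m)^2\le NL\Bigl[\Var_{\rho_0}f_0+\sum_{j=1}^M\sum_x\min\bigl(\rho_{j-1}(x),\rho_j(x)\bigr)\bigl(f_j(x)-f_{j-1}(x)\bigr)^2\Bigr].
\]
By Lemma \ref{lem:urn}, the variance in the bracket is at most $2Ln(n+q)$ times the contribution of the level moves to $\cE(f)$. The double sum is $4L$ times the contribution of the temperature moves. Averaging over $i$ gives $\Var f\le2NL^2n(n+q)\,\cE(f)$. Since $\pi_{st}(x,i)\ge\pi(x)/(NL)$, polynomial mixing again follows from \eqref{eq:mix}. This completes the proof of Theorem \ref{thm:flat}.\qed

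\section{Torpid Mixing at the Critical Temperature}\label{sec:torpid}

From now on $q=3$ and $h=0$. The arguments of this section apply to both $\Omega$ and $\Omega_{RGB}$. For a probability vector $p$ with Euclidean norm $|p|$, put
\[
\varphi_\lambda(p)=-\sum_cp_c\ln p_c+\frac\lambda2|p|^2 .
\]
For fixed $\lambda$, Stirling's formula gives, uniformly over the types in the state space,
\begin{equation}\label{eq:stirling}
\pi_{\lambda/n}(\Omega_\sigma)=\exp\bigl(n\,[\varphi_\lambda(\sigma/n)-\max\varphi_\lambda]+o(n)\bigr).
\end{equation}
For $\frac13\le t\le1$, let $\ell(t)=(t,\frac{1-t}2,\frac{1-t}2)$ and $\psi_\lambda(t)=\varphi_\lambda(\ell(t))$. Write $\psi=\psi_{4\ln2}$. The quantity $|\ell(t)|^2=\frac13+\frac32(t-\frac13)^2$ increases from $\frac13$ to $1$, so we may define $t(p)$ by $|\ell(t(p))|=|p|$.

The inequality in part (i) below is known from the work of Harremo\"es and Tops\o e \cite{HT}, and part (ii) is the classical phase coexistence of the model \cite{EW}. Both are proved at the end of the section.

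\begin{lemma}\label{lem:shape}
\textup{(i)} Every sorted $p$ is joined to $\ell(t(p))$ by a path in the simplex along which $\varphi_\lambda$ is nondecreasing. By symmetry, $\varphi_\lambda(p)\le\psi_\lambda(t(p))$ for all $p$.

\textup{(ii)} The function $\psi$ decreases on $[\frac13,\frac12]$, increases on $[\frac12,\frac23]$ and decreases on $[\frac23,1]$. Moreover $\psi(\frac13)=\psi(\frac23)=\psi(\frac12)+\Delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
We cut at $|\ell(\frac12)|^2=\frac38$. Let
\[
A=\{x:|\sigma/n|^2\le\tfrac38\},\qquad B=\{x\in A:|\sigma/n|^2\ge\tfrac38-\tfrac2n\}.
\]
A recoloring changes $|\sigma/n|^2$ by at most $2/n$, so it can leave $A$ only from $B$. By \eqref{eq:stirling} and Lemma \ref{lem:shape},
\[
\pi_{\beta_c}(B)\le e^{-\Delta n+o(n)},\qquad\pi_{\beta_c}(A\setminus B)\ge e^{-o(n)},\qquad\pi_{\beta_c}(A^c)\ge e^{-o(n)} .
\]
For the last two bounds, use types near $n\ell(\frac13)$ and $n\ell(\frac23)$.

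The sets $A\setminus B$, $B$, $A^c$ are in increasing order of $H$. Hence $\pi_\beta(B)/\pi_\beta(A\setminus B)$ is nondecreasing in $\beta$, while $\pi_\beta(B)/\pi_\beta(A^c)$ and $\pi_\beta(A)$ are nonincreasing. Use the first ratio for $\beta\le\beta_c$ and the second for $\beta\ge\beta_c$. This gives
\[
\eta:=\sup_{\beta\ge0}\pi_\beta(B)\le e^{-\Delta n+o(n)} .
\]

For tempering, take $f(x,i)=\mathbf 1_A(x)$. Temperature moves preserve $f$, so $\cE(f)\le\eta$. If $\beta_0\le\beta_c\le\beta_M$, then $\Var f\ge L^{-2}\pi_{\beta_0}(A)\,\pi_{\beta_M}(A^c)\ge L^{-2}e^{-o(n)}$. Thus
\begin{equation}\label{eq:stslow}
\Gap(P_{st})\le L^2e^{-\Delta n+o(n)}\qquad\text{whenever }\beta_0\le\beta_c\le\beta_M .
\end{equation}

For swapping, take $f(x)=\sum_i\mathbf 1_A(x_i)$. Swap moves preserve $f$, so again $\cE(f)\le\eta$. The coordinates are independent and $\beta_M=\beta_c$, so $\Var f\ge\pi_{\beta_c}(A)\,\pi_{\beta_c}(A^c)\ge e^{-o(n)}$. Both claims now follow from \eqref{eq:mix}.
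\end{proof}

\subsection{Proof of the Technical Lemma}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
(i) Rotate $p$ about the axis $(1,1,1)$, following
\[
\dot p=(p_2-p_3,\ p_3-p_1,\ p_1-p_2),
\]
until the first time that $p_2=p_3$. The rotation preserves $\sum_cp_c$ and $|p|$. Until it stops, $p_1-p_2$ and $p_3$ increase, so $p$ stays sorted and in the simplex. It therefore ends at $\ell(t(p))$. Along the way the derivative of $\varphi_\lambda$ is
\[
(p_1-p_3)\ln p_2-(p_2-p_3)\ln p_1-(p_1-p_2)\ln p_3 ,
\]
which is nonnegative by concavity of the logarithm.

(ii) We have
\begin{equation}\label{eq:deriv}
\psi_\lambda'(t)=\ln\frac{1-t}{2t}+\frac\lambda2(3t-1),\qquad\psi_\lambda''(t)=\frac{3\lambda}2-\frac1{t(1-t)} .
\end{equation}
So $\psi_\lambda'$ is strictly convex on $[\frac13,\frac12]$ and strictly concave on $[\frac12,1)$. For $\lambda=4\ln2$ it vanishes at $\frac13$, $\frac12$ and $\frac23$, which determines its sign everywhere. Finally, $\psi(\frac13)=\psi(\frac23)=\ln3+\frac23\ln2$ and $\psi(\frac12)=\frac94\ln2$.
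\end{proof}

\section{Tempering Can Be Slower Than the Metropolis Chain}\label{sec:slower}

By \eqref{eq:stslow}, tempering has to cross the critical barrier $\Delta$ even when its target is colder than critical. The Metropolis chain only has to cross the barrier at its own temperature, and we show that this is lower. Fix $\lambda>4\ln2$.

\begin{lemma}\label{lem:barrier}
There are $t_\lambda$ and $\Delta_\lambda\in[0,\Delta)$ such that every sorted $p$ is joined to $\ell(t_\lambda)$ by a path in the simplex on which $\varphi_\lambda\ge\varphi_\lambda(p)-\Delta_\lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:deriv}, $\psi_\lambda'$ is positive at $\frac12$, concave on $[\frac12,1)$, and tends to $-\infty$ at $1$. So for some $t_\lambda$, the function $\psi_\lambda$ increases on $[\frac12,t_\lambda]$ and decreases on $[t_\lambda,1]$. Follow the path of Lemma \ref{lem:shape}(i), and then move along $\ell$ to $\ell(t_\lambda)$. On this path $\varphi_\lambda$ falls below its starting value by at most
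\[
\Delta_\lambda=\max\{\psi_\lambda(t)-\psi_\lambda(t'):\tfrac13\le t\le t'\le\tfrac12\}.
\]
Since $\psi_\lambda-\psi$ is strictly increasing, each term with $t<t'$ is less than $\psi(t)-\psi(t')\le\Delta$. The terms with $t=t'$ vanish. The maximum is attained, so $\Delta_\lambda<\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slower}]
Let $\pi$ and $\cE$ refer to the Metropolis chain on $\Omega_{RGB}$ at $\beta=\lambda/n$. We show that
\begin{equation}\label{eq:poincare}
\Var f\le e^{\Delta_\lambda n+o(n)}\,\cE(f)\qquad\text{for all }f .
\end{equation}
Since $\ln(1/\min\pi)=O(n)$, the theorem then follows from \eqref{eq:mix} and \eqref{eq:stslow}, with any $\Delta_\lambda<c'<c<\Delta$.

A recoloring changes $\pi$ by a factor of at most $e^\lambda$, so every recoloring within $\Omega_{RGB}$ has probability at least $e^{-\lambda}/(3n)$. Let $\bar f$ be the average of $f$ over all permutations of the vertices. It is a function of the type, and $\Var f=\Var\bar f+\|f-\bar f\|^2$. The form $\cE$ is convex and invariant under these permutations, so $\cE(\bar f)\le\cE(f)$.

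\medskip\noindent\textbf{Between types.}
We use the usual passage from a barrier to a gap, as in \cite{HS}. Call two types adjacent if they differ by one recoloring. For a sorted type $\sigma$, take the path of Lemma \ref{lem:barrier} from $\sigma/n$. Sample it at steps of length at most $1/n$, round the samples to types by a fixed rule, and join consecutive ones by $O(1)$ recolorings. Then sort each type and erase loops.

Sorting sends adjacent types to equal or adjacent ones, because adding a unit to a vector raises just one coordinate of its sorted form. We thus obtain a path of at most $N$ sorted types from $\sigma$ to a type $\sigma^*$ that does not depend on $\sigma$. The function $\varphi_\lambda$ is symmetric and uniformly continuous. So by \eqref{eq:stirling}, every $\sigma'$ on this path satisfies
\[
\pi(\Omega_\sigma)\le e^{\Delta_\lambda n+o(n)}\pi(\Omega_{\sigma'}).
\]
If $\sigma''$ follows $\sigma'$, every configuration in $\Omega_{\sigma'}$ has a move into $\Omega_{\sigma''}$. Hence
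\[
\pi(\Omega_{\sigma'})\bigl(\bar f(\sigma')-\bar f(\sigma'')\bigr)^2\le3ne^\lambda\,\cE(\bar f).
\]
Summing along the paths with Cauchy--Schwarz gives
\[
\Var\bar f\le\sum_\sigma\pi(\Omega_\sigma)\bigl(\bar f(\sigma)-\bar f(\sigma^*)\bigr)^2\le3ne^\lambda N^3\,e^{\Delta_\lambda n+o(n)}\,\cE(f).
\]

\medskip\noindent\textbf{Within a type.}
Let $x^{uv}$ be $x$ with the colors of the vertices $u$ and $v$ exchanged, and put $f^{uv}(x)=f(x^{uv})$. Every permutation is a product of fewer than $n$ transpositions, each an isometry of $L^2(\pi)$. Hence $\|f-\bar f\|\le n\max_{u,v}\|f-f^{uv}\|$.

Suppose $x^{uv}\ne x$. Choose a set $T\ni u,v$ with exactly one vertex of each color present in $x$. Give color $1$ first to the vertex of $T$ of color $3$, if there is one, and then to the vertex of $T$ of color $2$. Both moves keep the type sorted. The same procedure, with the same $T$, takes $x^{uv}$ to the same configuration. So $x$ and $x^{uv}$ are joined by at most four moves in $\Omega_{RGB}$.

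Along such a path $\pi$ changes by a bounded factor, and a given move lies on the paths of only $n^{O(1)}$ configurations $x$. Thus $\|f-f^{uv}\|^2\le n^{O(1)}\cE(f)$, and so $\|f-\bar f\|^2\le n^{O(1)}\cE(f)$. Adding this to the bound on $\Var\bar f$ proves \eqref{eq:poincare}.
\end{proof}

\end{document}
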